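\documentclass[12pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Parameter curves of different smoothness in locally stationary ARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether each parameter curve of a Gaussian tvARMA$(p,q)$ process can be
estimated at the rate given by its own smoothness, however rough the other curves
are. Up to logarithmic factors, this is possible if and only if $pq\le1$. For all
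orders we identify the curves for which it fails. If such a curve has smoothness
$\beta$ and the others have smoothness $\alpha$, its minimax rate is
$n^{-\beta/(2\beta+1)}+n^{-2\alpha}$. For coefficients of lag one, our lower bound
of order $n^{-2\alpha}$ requires $\alpha\ge1/6$. The rates are attained adaptively
by a cross validation procedure which treats one curve at a time.
\end{abstract}

\section{Introduction}

A locally stationary model in the sense of \cite{D97} usually contains several
parameter curves, and there is no reason why they should be equally smooth. Optimal
rates for the coefficient curves of tvAR processes were obtained by wavelet methods
in \cite{DNS} and by recursive methods in \cite{MPR}. Richter and Dahlhaus \cite{RD}
proved for a large class of models that cross validation selects an asymptotically
optimal bandwidth, common to all curves. Moment estimators and local bandwidths were
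treated in \cite{DR}. In their concluding section, the authors of \cite{RD} pose the
problem of adapting to curves from different smoothness classes. They point out that
all curves have to be recovered from the same time series.

Related questions have been studied in regression. Fan and Zhang \cite{FZ} gave a
two-step estimator for a smooth varying coefficient when the remaining coefficients
are twice differentiable. Wang, Brown, Cai and Levine \cite{WBCL} showed that a mean
of smoothness $\alpha$ limits the estimation of a variance function to the rate
$n^{-2\alpha}$. For time series we mention \cite{Tr}, where constant coefficients of
a tvARCH process are estimated in the presence of smooth curves. To our knowledge it
is not known which curves of a tvARMA process are affected by the roughness of the
others.

In this paper we answer this question for Gaussian tvARMA$(p,q)$ processes of all
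orders. In tvAR, tvMA and tvARMA$(1,1)$ models, every curve can be estimated at its
own rate for any positive smoothness of the others. Every other tvARMA model has
curves for which this is impossible, because small rapid fluctuations of the other
coefficients can imitate them. We list these curves and show that the price is
$n^{-2\alpha}$. All rates are up to logarithmic factors. In one situation our bounds
do not match, namely for affected coefficients of lag one when
$\alpha<\min\{1/6,\beta/(4\beta+2)\}$.

The upper bounds rest on representations of a curve as a ratio of two linear
functionals of the joint density of a short stretch of data. We estimate these
functionals by unbiased estimators of their Taylor polynomials. This device is known
from functional estimation \cite{Ne,KL} and is related to higher order orthogonal
estimating equations \cite{WL,RLTV,BJW}. The lower bounds compare two mixtures, as in
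\cite{WBCL}. Here the likelihood does not factorize, so that moments cannot be
matched observation by observation. The main technical work is a combinatorial
reduction of the derivatives of the Gaussian law, and a construction which turns
these local identities into a positive prior.

Section \ref{sec2} introduces the model and the estimator. Section \ref{sec3}
contains the results and reduces them to two lemmas. Examples follow in Section
\ref{sec4} and open questions in Section \ref{sec5}. The two lemmas are proved in
Section \ref{sec6}.

\section{A cross validation method for a single curve}\label{sec2}

\subsection{The model}

We observe $X=(X_1,\dots,X_n)'$ from the tvARMA$(p,q)$ model (cf.\ \cite{DP})
\begin{equation}\label{model}
X_t+\sum_{i=1}^pa_i\big(\tfrac tn\big)X_{t-i}
=e_t+\sum_{i=1}^qb_i\big(\tfrac tn\big)e_{t-i},\qquad
e_t=\sigma\big(\tfrac tn\big)\varepsilon_t,
\end{equation}
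where the $\varepsilon_t$ are i.i.d.\ standard normal and $X_t=e_t=0$ for $t\le0$.
In matrix form, $AX=BD\varepsilon$ with unit lower triangular $A,B$ and diagonal $D$.
Put $\theta=(a_1,\dots,a_p,b_1,\dots,b_q,\sigma)$ and $a_0=b_0=1$.

\begin{assumption}[Parameter space]\label{ass1}
The curve $\theta(\cdot)$ takes values in a compact set $\Theta$ with nonempty
interior. On $\Theta$ we have $\sigma>0$, and the polynomials
$a^*(z)=\sum_{i=0}^pa_iz^{p-i}$ and $b^*(z)=\sum_{i=0}^qb_iz^{q-i}$ have all their
zeros in the open unit disc and no zero in common.
\end{assumption}

These are the usual conditions of causality, invertibility and identifiability.

\begin{definition}[Free and coupled curves]\label{def}
The following curves are called \emph{free}:
\begin{enumerate}
\item[(i)] $\sigma$, for all orders;
\item[(ii)] $a_j$, if $q=0$, or if $j=1$ and $\min\{p,q\}=1$;
\item[(iii)] $b_j$, if $p=0$ or $q=1$.
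\end{enumerate}
All other curves are called \emph{coupled}. We call $j$ the lag of $a_j$ and $b_j$.
\end{definition}

\subsection{Distance measures}

Let $\sH(\beta,L)$ be the class of functions on $[0,1]$ whose derivative of order
$k=\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-k$ and constant
$L$. Fix one component $f$ of $\theta$, the target. For
$0<\alpha\le\min\{\beta,1\}$, let $\sC(\alpha,\beta)$ consist of all curves
$\theta:[0,1]\to\Theta$ with all components in $\sH(\alpha,L)$ and with
$f\in\sH(\beta,L)$. We use the unweighted norm $\|\cdot\|_2$ of $L^2[0,1]$ and the
minimax risk
\[
R_n(\alpha,\beta)=\inf_{\hat f}\sup_{\theta\in\sC(\alpha,\beta)}\IE\|\hat f-f\|_2 .
\]
We write $x_n\lesssim y_n$ if $x_n\le C(\log n)^Cy_n$ for large $n$, and
$x_n\asymp y_n$ if also $y_n\lesssim x_n$. A quantity is \emph{negligible} if it is
$O(n^{-c})$ for every $c$. All bounds are uniform over $\sC(\alpha,\beta)$.
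Throughout, $m=\lceil(\log n)^2\rceil$, so that $\rho^m$ is negligible for each
$\rho\in(0,1)$.

\subsection{The cross validation method}

Fix an integer $K\ge2$. Divide $(0,1]$ into $N=\lfloor n/(2m(2K+1))\rfloor$ cells
$I_i=((i-1)/N,i/N]$. In each cell choose $2K+1$ windows of $m$ consecutive
observations, each preceded by a gap of $m$ observations. One window is a pilot, $K$
are used for training and $K$ for validation. For the cell $I_i$, let $\hat\Gamma$ be
the average of $VV'$ over the pilot windows $V$ of the $\lceil\sqrt N\rceil$ nearest
cells. From $\hat\Gamma$ and $K$ windows $V_1,\dots,V_K$ of the cell we now form a
pseudo-observation $Z$ of $f$. We put $Z=0$ whenever a formula is undefined.

For a vector $Y\sim N(0,\Gamma)$ of length $m$, let $s_k^2$ be the conditional
variance of $Y_k$ given $Y_1,\dots,Y_{k-1}$. Let $r^k_{il}$ be the coefficient of
$Y_l$ in $\IE[Y_i\mid Y_1,\dots,Y_k]$, and put $g_k=(s_1\cdots s_k)^{-1}$. We regard
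these as functions of $\Gamma$.

\paragraph{Free curves.} Define two functions $\Phi_1,\Phi_0$ of $\Gamma$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
target & $\Phi_1$ & $\Phi_0$ & indices\\\hline
$\sigma$ & $g_{m-1}$ & $g_m$ &\\
$a_j$, $q=0$ & $-g_{m-1}r^{m-1}_{m,m-j}$ & $g_{m-1}$ &\\
$b_j$, $p=0$ & $g_kr^k_{mk}$ & $g_k$ & $k=m-j$\\
$a_1$, $\min\{p,q\}=1$ & $-g_kr^k_{ml}$ & $g_kr^k_{m-1,l}$ & $k=m-q-1$, $l=m-p-q$\\
$b_1$, $q=1\le p$ & $-g_{m-1}r^{m-1}_{ml}$ & $g_{m-1}r^{m-2}_{m-1,l}$ & $l=m-p-1$
\end{tabular}
\end{center}
For $\Phi\in\{\Phi_0,\Phi_1\}$ and a window $V$ put
\begin{equation}\label{hermite}
\hat\Phi(V)=\sum_{k=0}^K\frac{\IE_\zeta\,\Phi^{(k)}(\hat\Gamma)[UU',\dots,UU']}
{k!\,(2k-1)!!},\qquad U=V+\mathrm i\zeta .
\end{equation}
Here $\Phi^{(k)}$ is the $k$-th derivative as a multilinear form, $\IE_\zeta$
integrates over $\zeta\sim N(0,\hat\Gamma)$, and $U'$ is the transpose without
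conjugation. Starting from $Z^{(0)}=0$, set
\begin{equation}\label{rec}
Z^{(k)}=Z^{(k-1)}+\frac{\hat\Phi_1(V_k)-Z^{(k-1)}\hat\Phi_0(V_k)}{\Phi_0(\hat\Gamma)},
\qquad Z=Z^{(K)} .
\end{equation}

\paragraph{Coupled curves.} Define $a_1,\dots,a_p,b_1,\dots,b_q$ as functions of
$\Gamma$ by
\begin{equation}\label{pade}
\sum_{i=0}^pa_i\,r^{m-l}_{m-i,m-l}=
\begin{cases}b_l,&1\le l\le q,\\0,&q<l\le q+p.\end{cases}
\end{equation}
Let $\Lambda(\Gamma)$ be the component which corresponds to $f$. With
$\Delta_i=V_iV_i'-\hat\Gamma$, put
\begin{equation}\label{ustat}
Z=\sum_{k=0}^K\frac1{k!}\binom Kk^{-1}\sum_{i_1<\dots<i_k}
\Lambda^{(k)}(\hat\Gamma)[\Delta_{i_1},\dots,\Delta_{i_k}] .
\end{equation}

\paragraph{Choice of the bandwidth.} Let $Z_i$ and $\tilde Z_i$ be the
pseudo-observations from the training and the validation windows of $I_i$. Let
$H_n=\{k/N:K<k\le N\}$. For $h\in H_n$, fit a polynomial of degree $K$ by least
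squares to the points $(l,Z_l)$ of the $Nh$ cells nearest to $I_i$. On $I_i$, let
$\hat f_h$ be the fitted value at $i$, truncated to the smallest interval which
contains the values of the target on $\Theta$. Finally, let $\hat h$ minimize
\[
CV(h)=\frac1N\sum_{i=1}^N\big(\tilde Z_i-\hat f_h(i/N)\big)^2,\qquad h\in H_n .
\]

\section{Main results}\label{sec3}

The first theorem shows that the selected bandwidth is nearly optimal for the error
of the single curve $f$. The procedure does not use $\alpha$, $\beta$ or $L$. The
integer $K$ only fixes the range of adaptation. Put
\[
\varrho_n=\begin{cases}n^{-1/2}+n^{-\beta},&f\text{ free},\\
n^{-1/2}+n^{-\beta}+n^{-2\alpha},&f\text{ coupled}.\end{cases}
\]

\begin{theorem}[Adaptivity of cross validation]\label{thm1}
Let Assumption \ref{ass1} hold, and let $\alpha\ge2/K$ and $\beta\le K$. Outside an
event of negligible probability,
\begin{equation}\label{oracle}
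\|\hat f_{\hat h}-f\|_2-\min_{h\in H_n}\|\hat f_h-f\|_2\lesssim\varrho_n .
\end{equation}
Moreover, $\IE\|\hat f_{\hat h}-f\|_2\lesssim n^{-\beta/(2\beta+1)}+\varrho_n$.
\end{theorem}

To show that the term $n^{-2\alpha}$ is unavoidable, we ask that the model contains
its two pure submodels.

\begin{assumption}\label{ass2}
If $pq\ge2$, the interior of $\Theta$ contains a point with $a_1=\dots=a_p=0$ and a
point with $b_1=\dots=b_q=0$.
\end{assumption}

\begin{theorem}[Minimax rates]\label{thm2}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}
\item[(i)] If $f$ is free, then $R_n(\alpha,\beta)\asymp n^{-\beta/(2\beta+1)}$ for
all $\alpha$.
\item[(ii)] If $f$ is coupled and has lag at least two, then for all $\alpha$
\begin{equation}\label{rate}
R_n(\alpha,\beta)\asymp n^{-\beta/(2\beta+1)}+n^{-2\alpha}.
\end{equation}
\item[(iii)] If $f$ is coupled and has lag one, then \eqref{rate} holds for
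$\alpha\ge1/6$. For $\alpha<1/6$,
\[
n^{-\beta/(2\beta+1)}+n^{-1/3}\lesssim R_n(\alpha,\beta)
\lesssim n^{-\beta/(2\beta+1)}+n^{-2\alpha}.
\]
\end{enumerate}
\end{theorem}

Thus a curve has its own rate for all $\alpha$ and $\beta$ exactly if it is free. For
the model as a whole we obtain the following answer to the question of \cite{RD}.

\begin{corollary}[Curves from different smoothness classes]\label{cor}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let the $k$-th curve range over
$\sH(\beta_k,L)$, $k=1,\dots,p+q+1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all positive $\beta_1,\dots,\beta_{p+q+1}$ and all $k$, the minimax
risk of the $k$-th curve is $\lesssim n^{-\beta_k/(2\beta_k+1)}$.
\item[(b)] $pq\le1$.
\end{enumerate}
For arbitrary orders, the bounds in (a) hold if $\min_k\beta_k\ge1/4$. If $pq\ge2$,
the number $1/4$ cannot be lowered.
\end{corollary}

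\subsection{Proofs}

The results follow from two lemmas. The first one reduces the estimation of $f$ to
nonparametric regression.

\begin{lemma}[Pseudo-observations]\label{lemA}
Let the conditions of Theorem \ref{thm1} hold. The joint law of all windows has
negligible total variation distance from the product of their laws. Under the
product law, the following holds conditionally on the pilot windows, outside an event
of negligible probability. The variables $Z_i,\tilde Z_i$, $i\le N$, are independent
polynomials of bounded degree in Gaussian variables, and for $Z\in\{Z_i,\tilde Z_i\}$,
\[
\IE Z^2\lesssim1,\qquad\sup_{u\in I_i}|\IE Z-f(u)|\lesssim\varrho_n .
\]
\end{lemma}

The second one says that the other curves can hide a constant value of a coupled
curve.

\begin{lemma}[Imitation of a coupled curve]\label{lemB}
Let Assumptions \ref{ass1} and \ref{ass2} hold and let $f$ be coupled. If its lag is
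one, let $\alpha\ge1/6$. Then there are $\tau_n\gtrsim n^{-2\alpha}$ and two priors
on $\Theta$-valued curves with components in $\sH(\alpha,L)$, one with $f\equiv0$ and
one with $f\equiv-\tau_n$, such that the total variation distance between the two
marginal laws of $X$ tends to zero.
\end{lemma}

We use the following consequence of hypercontractivity (\cite{Ja}, Theorem 6.7). A
polynomial $Y$ of degree at most $k$ in jointly Gaussian variables satisfies
\begin{equation}\label{hyper}
\IP\big(|Y|>x(\IE Y^2)^{1/2}\big)\le\exp(-c_kx^{2/k}),\qquad x\ge2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
The estimators are bounded. We may therefore work under the product law and ignore
events of negligible probability. Condition on the pilot and training windows. Let
$\bar f$ and $\xi$ be the step functions with values $\IE\tilde Z_i$ and
$\tilde Z_i-\IE\tilde Z_i$, and put $d_h=\|\hat f_h-\bar f\|_2$. Then
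\[
CV(h)=d_h^2-2\langle\xi,\hat f_h-\bar f\rangle+\|\xi\|_2^2 .
\]
By Lemma \ref{lemA}, \eqref{hyper} and a union bound, the inner product is at most
$x_nd_h$ in absolute value for all $h$, where $x_n\lesssim n^{-1/2}$. Hence
$(d_{\hat h}-x_n)^2\le(d_h+x_n)^2$, so that $d_{\hat h}\le d_h+2x_n$. Since
$\|\bar f-f\|_2\lesssim\varrho_n$, we get \eqref{oracle}.

The weights of a least squares polynomial on $Nh$ equidistant points reproduce
polynomials of degree $K$ and are $O((Nh)^{-1})$. Lemma \ref{lemA} and \eqref{hyper}
therefore give $\|\hat f_h-f\|_2\lesssim h^\beta+\varrho_n+(Nh)^{-1/2}$. It remains
to take $h$ of order $n^{-1/(2\beta+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The upper bounds follow from Theorem \ref{thm1}. Fix all curves except $f$ at an
interior point of $\Theta$. By \eqref{KL} below, the Kullback--Leibler divergences are
bounded by a multiple of those in Gaussian regression. The usual construction with
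disjoint bumps (\cite{Ts}, Section 2.6.1) thus gives
$R_n\ge cn^{-\beta/(2\beta+1)}$. In the situation of Lemma \ref{lemB}, no test between
the two priors has a sum of error probabilities below $1-o(1)$. Deciding for the
constant which is nearer to $\hat f$ shows that $R_n\ge(1/4-o(1))\tau_n$. For the
last assertion in (iii), apply Lemma \ref{lemB} with exponent $1/6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
After enlarging $L$, the class is contained in $\sC(\alpha,\beta_k)$ with
$\alpha=\min\{1,\beta_1,\dots,\beta_{p+q+1}\}$. If $pq\le1$, all curves are free. If
$\alpha\ge1/4$, then $n^{-2\alpha}\le n^{-1/2}$. If $pq\ge2$, then $a_2$ or $b_2$ is
present and coupled. Give the other curves any smoothness $\alpha<1/4$, give this
curve a smoothness $\beta$ with $\beta/(2\beta+1)>2\alpha$, and apply Theorem
\ref{thm2}(ii).
\end{proof}

\section{Examples}\label{sec4}

\begin{example}[tvAR and tvMA processes]
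Let one curve be twice differentiable and let the others be H\"older continuous with
exponent $0.01$. The smooth curve can still be estimated at the rate $n^{-2/5}$, up
to logarithms, although the others can only be estimated at the rate $n^{-1/102}$.
The reason is that the other coefficients have no effect on the conditional mean at
certain values of the past. In a tvMA process, for instance,
\[
\IE[X_t\mid X_{t-j}=x,\ X_s=0\text{ for }s<t-j]=b_j(t/n)\,x .
\]
The statistic \eqref{hermite} replaces the conditioning on this null event by a
polynomial weight.
\end{example}

\begin{example}[tvARMA$(2,1)$ processes]
Here only $a_2$ is coupled. If $a_2$ is twice differentiable, the rate $n^{-2/5}$ is
attainable up to logarithms exactly if $\alpha\ge1/5$. To see the mechanism, start
from an MA$(1)$ process and let $a_1$ fluctuate randomly with amplitude
$n^{-\alpha}$. Products of consecutive values of $a_1$ create a covariance of order
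$n^{-2\alpha}$ at lag three, as a constant $a_2$ would do. The fluctuations also
create a fourth cumulant, which might reveal them. In the characteristic function,
with argument $v$, the relevant term is
\[
(v_tv_{t-2})(v_{t-1}v_{t-3})=(v_tv_{t-1})(v_{t-2}v_{t-3}).
\]
The right side shows that it can be cancelled by fluctuations of the covariances at
lag one. The moving average part supplies these.
\end{example}

\begin{example}[Constant coefficients and the order of the model]
Let $p\ge2$, $q\ge1$ and $\alpha<1/4$. By Lemma \ref{lemB}, no test separates the
$\alpha$-H\"older tvARMA$(p-1,q)$ processes from those tvARMA$(p,q)$ processes with
$a_p\equiv-\tau_n$, although $\sqrt n\,\tau_n\to\infty$. In particular, $a_p$ has no
uniformly $\sqrt n$-consistent estimator even if it is known to be constant.
\end{example}

\section{Concluding remarks}\label{sec5}

We have determined which curves of a Gaussian tvARMA process are affected by the
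roughness of the others. The answer depends only on the orders and the lag. It is not
symmetric in the two parts of the model: in a tvARMA$(2,1)$ process only $a_2$ is
coupled, whereas in a tvARMA$(1,2)$ process both $b_1$ and $b_2$ are.

Several questions remain open. One is the exact rate for coupled coefficients of lag
one when $\alpha<\min\{1/6,\beta/(4\beta+2)\}$. Our least favourable curves lie close
to a pure submodel, and the rates may be better on parameter sets which violate
Assumption \ref{ass2}. These curves also have a total variation which grows with $n$,
so the lower bound does not apply under a fixed bound on the variation as assumed in
\cite{RD}.

The estimator was designed to establish the rates. Its logarithmic factors are large,
and we make no claim about its behaviour in samples of moderate size. It would be of
interest to know which logarithms are necessary, and whether the free curves remain
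free when the distribution of the innovations is unknown.

\section{Proofs}\label{sec6}

\subsection{Standard approximations}

Put $\Psi=A^{-1}B$, $\Pi=B^{-1}A$ and $\Sigma=\mathrm{Cov}(X)=\Psi D^2\Psi'$.

\begin{lemma}\label{std}
For large $n$, the following statements hold with some $\rho<1$.
\begin{enumerate}
\item[(i)] The $(t,s)$ entries of $A^{-1}$, $B^{-1}$ and $\Sigma$ are
$O(\rho^{|t-s|})$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.
\item[(ii)] The covariance matrices of two windows at distance $d$ differ by
$O((d/n)^\alpha)$ in operator norm.
\item[(iii)] For a window and $k\ge m-p-q-1$, the numbers $s_k$ and $r^k_{il}$ change
negligibly if the observations before the window are added to the conditioning.
\item[(iv)] The joint law of all windows has negligible total variation distance
from the product of their laws.
\end{enumerate}
\end{lemma}

\begin{proof}
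(i) By compactness there is a $k$ such that the $k$-th powers of the companion
matrices of $a^*$ and $b^*$ have norm at most $1/4$ on $\Theta$. By H\"older
continuity, products of $k$ consecutive companion matrices have norm at most $1/2$
for large $n$. This gives the decay, and shows that $\Psi$ and $\Pi$ have bounded
operator norms.

(ii) By (i), restarting \eqref{model} from zero at least $m$ steps before a window has
a negligible effect. Now compare the curves $\theta(\cdot)$ and $\theta(\cdot+d/n)$,
using $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$.

(iii) Since $X=\Psi e$ and $e=\Pi X$, the predictor from the whole past has
geometrically decaying coefficients. Its part from before the window is negligible in
$L^2$. By the eigenvalue bound, the projection of this part on variables of the
window has negligible coefficients.

(iv) For centred Gaussian laws whose covariance matrices have eigenvalues in a fixed
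compact subset of $(0,\infty)$, the Kullback--Leibler divergence is at most a constant
times the squared Frobenius distance of these matrices. Here this distance is
negligible by (i). Pinsker's inequality gives the claim.
\end{proof}

The same bound on the divergence and the resolvent identity used in (ii) give
\begin{equation}\label{KL}
KL(\IP_\theta,\IP_{\tilde\theta})\le C\sum_{t=1}^n|\theta(t/n)-\tilde\theta(t/n)|^2 .
\end{equation}

\subsection{The pseudo-observations}

\begin{lemma}[Identification]\label{ident}
Let $\Gamma$ be the covariance matrix of a window which ends at time $t$. If $f$ is
free, then $\Phi_1(\Gamma)/\Phi_0(\Gamma)-f(t/n)$ is negligible and $|\Phi_0|/g_m$ is
bounded away from zero at $\Gamma$. If $f$ is coupled, then $\Lambda(\Gamma)-f(t/n)$
is negligible and the linear system \eqref{pade} has a bounded inverse.
\end{lemma}

\begin{proof}
By Lemma \ref{std}(iii) we may condition on the whole past. Indexing by time, we then
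have $s_t=\sigma(t/n)$, $r^k_{ik}=\Psi_{ik}$ and $r^{i-1}_{il}=-\Pi_{il}$. For fixed
$l$ and $s-t$, the entries $\Psi_{s,s-l}$ and $\Pi_{s,s-l}$ differ by
$O(n^{-\alpha})$ from the power series coefficients $\psi_l$ of $b(z)/a(z)$ and
$\pi_l$ of $a(z)/b(z)$. Here $a(z)=\sum a_iz^i$ and $b(z)=\sum b_iz^i$ are taken at
$\theta(t/n)$. The first three rows of the table are now immediate.

For the fourth row, take the conditional expectation of \eqref{model} given the
observations up to time $k=t-q-1$. Compare the coefficients of $X_l$ for $l=t-p-q$.
Terms with $i\ge2$ occur only if $q=1$, and then they do not contribute because
$l<t-i\le k$. Hence $r^k_{tl}+a_1(t/n)r^k_{t-1,l}=0$. Up to $O(n^{-\alpha})$, the
factor $r^k_{t-1,l}$ equals $\psi_q=b^*(-a_1)$ if $p=1$, and $-\pi_p=-a^*(-b_1)$ if
$q=1$. Both are bounded away from zero by Assumption \ref{ass1}.

For the fifth row, $B\Pi=A$ gives $\Pi_{tl}+b_1(t/n)\Pi_{t-1,l}=0$ for $l=t-p-1$, and
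$\Pi_{t-1,l}$ is again close to $\pi_p$.

Finally, \eqref{pade} is a part of row $t$ of $A\Psi=B$. By compactness it remains to
show that $(\psi_{q+l-i})_{l,i=1}^p$ is nonsingular on $\Theta$. A null vector gives a
polynomial $c(z)=\sum_{i=1}^pc_iz^i$ with $cb/a=d+O(z^{p+q+1})$, where $d$ is a
polynomial of degree at most $q$. Comparing degrees yields $cb=da$. Thus $a^*$ divides
$z^pc(1/z)\,b^*(z)$. Since $a^*$ and $b^*$ are coprime and $z^pc(1/z)$ has degree less
than $p$, we get $c=0$.
\end{proof}

\begin{lemma}[Unbiased Taylor polynomials]\label{taylor}
Let $\hat\Gamma$ be fixed and positive definite, $V\sim N(0,\Gamma)$ and
$\Phi\in\{\Phi_0,\Phi_1\}$. Then $\IE\hat\Phi(V)$ is the Taylor polynomial of degree
$K$ of $\Phi$ around $\hat\Gamma$, evaluated at $\Gamma$.
\end{lemma}

\begin{proof}
Let $\varphi_\Gamma$ be the density of $V$. Up to numerical factors, $g_k$,
$g_kr^k_{il}$ and $g_{k+1}r^k_{k+1,l}$ are the values at $x_1=\dots=x_k=0$ of
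\[
\int\varphi_\Gamma,\qquad\frac\partial{\partial x_l}\int x_i\,\varphi_\Gamma,\qquad
\frac\partial{\partial x_l}\int\mathrm{sign}(x_{k+1})\,\varphi_\Gamma ,
\]
where the integrals are over $x_{k+1},\dots,x_m$. Hence
$\Phi(\Gamma)=\lambda(\varphi_\Gamma)$ for a linear functional $\lambda$ which
commutes with differentiation in $\Gamma$. By the heat equation,
\[
\Phi^{(k)}(\hat\Gamma)[\Delta,\dots,\Delta]=2^{-k}\sum_{i_1,\dots,i_{2k}}
\lambda(\partial_{i_1}\cdots\partial_{i_{2k}}\varphi_{\hat\Gamma})\,
\Delta_{i_1i_2}\cdots\Delta_{i_{2k-1}i_{2k}} .
\]
The coefficients are symmetric in all $2k$ indices. The moments of $U$ in
\eqref{hermite} are given by Wick's formula with $\IE UU'=\Gamma-\hat\Gamma$. By
symmetry, each of the $(2k-1)!!$ pairings contributes the above expression with
$\Delta=\Gamma-\hat\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemA}]
The first assertion is Lemma \ref{std}(iv). Consider one cell, and let
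$\Gamma_1,\dots,\Gamma_K$ be the covariance matrices of $V_1,\dots,V_K$. Put
$\epsilon=n^{-\alpha/4}$, so that $\epsilon^K\le n^{-1/2}$. By Lemma \ref{std}(ii) and
\eqref{hyper},
\[
\|\hat\Gamma-\Gamma_k\|\lesssim n^{-\alpha/2}+n^{-1/4}\lesssim\epsilon
\]
in all cells, outside an event of negligible probability. We condition on such pilot
windows.

The $s_k$ and $r^k_{il}$ are obtained by inverting principal submatrices. Within
distance $\lesssim\epsilon$ of $\Gamma_1$, their derivatives of fixed order are
therefore bounded, and those of $\log g_k$ are $O(m)$. With Lemma \ref{ident} it
follows that $\Phi_0/\Phi_0(\hat\Gamma)$ and $\Phi_1/\Phi_0(\hat\Gamma)$, or
$\Lambda$ in the coupled case, are $\lesssim1$ in this neighbourhood, together with
their derivatives up to order $K+1$. This gives $\IE Z^2\lesssim1$. Independence and
the bound on the degree hold by construction. For the bias, fix $u$ in the cell and
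note that $f$ varies by $\lesssim n^{-\min\{\beta,1\}}$ on the cell.

Let $f$ be free. By Lemmas \ref{ident} and \ref{taylor},
\[
\Big|\frac{\IE\hat\Phi_0(V_k)}{\Phi_0(\hat\Gamma)}-1\Big|\lesssim\epsilon,\qquad
\Big|\frac{\IE\hat\Phi_1(V_k)-f(u)\IE\hat\Phi_0(V_k)}{\Phi_0(\hat\Gamma)}\Big|
\lesssim\varrho_n .
\]
Since $V_k$ is independent of $Z^{(k-1)}$, \eqref{rec} yields
$|\IE Z^{(k)}-f(u)|\lesssim\epsilon|\IE Z^{(k-1)}-f(u)|+\varrho_n$. After $K$ steps
the bias is $\lesssim\epsilon^K+\varrho_n\lesssim\varrho_n$.

Let $f$ be coupled. By \eqref{ustat}, $\IE Z=S(\Gamma_1,\dots,\Gamma_K)$, where $S$ is
symmetric and affine in each argument, and $S(\Gamma,\dots,\Gamma)$ is the Taylor
polynomial of $\Lambda$ around $\hat\Gamma$. Let $\bar\Gamma$ be the mean of the
$\Gamma_k$, so that $\|\Gamma_k-\bar\Gamma\|\lesssim n^{-\alpha}$. Expand both $S$ and
$K^{-1}\sum_k\Lambda(\Gamma_k)$ around $(\bar\Gamma,\dots,\bar\Gamma)$. In both
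expansions the linear term vanishes by symmetry. Therefore
\[
\Big|\IE Z-\frac1K\sum_{k=1}^K\Lambda(\Gamma_k)\Big|\lesssim n^{-2\alpha}+\epsilon^{K+1},
\]
and Lemma \ref{ident} completes the proof.
\end{proof}

\subsection{Expansions near a pure submodel}\label{secexp}

From now on $f$ is coupled and has lag $j$. We treat two cases together.

\emph{Case A: $f=a_j$.} Put $\nu=q$, $W=I-A$ and $T=DB'$. Let
\[
F(v)=\exp\big(-\tfrac12|T(I-W')^{-1}v|^2\big)
\]
be the characteristic function of $X$.

\emph{Case B: $f=b_j$.} Put $\nu=p$, $W=I-B$ and $T=D^{-1}A$. Let
\[
F(v)=(2\pi)^{-n/2}\det T\,\exp\big(-\tfrac12|D^{-1}(I-W)^{-1}DTv|^2\big)
\]
be the density of $X$.

In both cases $\nu\ge1$, and we use the entries of $W$ and $T$ within their bands as
coordinates. The time of a coordinate is its row index. The \emph{base point} is the
constant curve with $W=0$ from Assumption \ref{ass2}. At this point put
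$\kappa=\sigma^2b_q$ in Case A and $\kappa=a_p/\sigma^2$ in Case B. Since $a^*$ and
$b^*$ are coprime, $\kappa\ne0$. We only consider points whose coordinates differ from
the base point by at most $\delta\le cn^{-\alpha}$. For small $c$, linear
interpolation of the parameters turns them into $\Theta$-valued curves with components
in $\sH(\alpha,L)$, so that Lemma \ref{std}(i) applies.

We call the coordinate $W_{su}$ an \emph{arrow} from $s$ to $u$, of length $s-u$. The
arrows of length $j$ are the values of $-f$. A monomial $v_sv_t$ is called an
\emph{edge}. It is \emph{short} if $|s-t|\le\nu$, and \emph{long} otherwise. For a
polynomial $P$ in $v$, let $|P|_1$ be the sum of the absolute values of its
coefficients. Let $\|PF\|$ be the total variation norm of the measure with Fourier
transform $PF$ (Case A) or density $PF$ (Case B). Put $\ell=\log F$.

\begin{lemma}\label{facts}
\begin{enumerate}
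\item[(i)] Apart from terms free of $v$, $\ell$ is a sum of terms of the following
form: the product of the arrows along two possibly empty paths, times a smooth
function of boundedly many neighbouring entries of $T$, times an edge $v_sv_t$ within
distance $\nu$ of the paths. Here $|s-t|\le\nu+\lambda$, where $\lambda$ is the total
length of the arrows. If $\lambda>0$, equality holds only for a single path from some
$s$ to some $u$ and the edge $v_sv_{u-\nu}$. The coefficient of this term at the base
point is $-\kappa$.
\item[(ii)] For each short edge $e$ there is a direction $z_e$ in the coordinates
$T$, with bounded $\ell^1$-norm and supported within distance $O(m)$ of $e$, such that
$\partial_{z_e}\ell=e+\mathrm{const}$ at the base point, up to a polynomial with
negligible coefficients.
\item[(iii)] If $P$ has bounded degree, then $\|PF\|\le C|P|_1$. If moreover the
measure has total mass zero, then $\|PF\|^2\le C\sum_s|\partial P/\partial v_s|_1^2$.
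\end{enumerate}
\end{lemma}

\begin{proof}
(i) Insert the Neumann series of $(I-W)^{-1}$. Two paths of lengths
$\lambda_1,\lambda_2$ produce edges with $|s-t|\le\nu+|\lambda_1-\lambda_2|$. For a
single path, the extreme edge has coefficient $-(T'T)_{u,u-\nu}$ in Case A and
$-A_{u,u-\nu}/D_{ss}^2$ in Case B.

(ii) For $W=0$ we have $\ell=-\frac12v'T'Tv+\mathrm{const}$. Let $E$ be the symmetric
matrix with $v'Ev=-2e$. For small $x$, the matrix $T'T+xE$ has a triangular factor of
the same type and bandwidth as $T$. Its derivative at $x=0$ is
$\mathrm{tri}\{(T')^{-1}ET^{-1}\}T$, where $\mathrm{tri}$ takes the triangular part of
that type and halves the diagonal. By Lemma \ref{std}(i), the entries decay
geometrically with the distance from $e$. Truncate them at distance $m$.

(iii) In Case B, the measure has density $P(X)$ with respect to the law of $X$. In
Case A, its density is the Wick ordered version of $P(-\mathrm iY)$, where
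$Y=\Sigma^{-1}X$. Ordinary and Wick monomials of bounded degree are bounded in $L^2$,
which gives the first claim. Wick ordering commutes with differentiation, so the second
claim follows from the Gaussian Poincar\'e inequality and Lemma \ref{std}(i).
\end{proof}

For directions $z_1,\dots,z_w$ we will use the formula
\begin{equation}\label{bell}
\frac{\partial_{z_1}\cdots\partial_{z_w}F}{F}
=\sum_{\text{partitions}}\ \prod_{\text{blocks}}\partial_{\text{block}}\,\ell ,
\end{equation}
where the sum is over all partitions of $\{1,\dots,w\}$. ``Near $t$'' means within
distance $O(m)$ of $t$. We take $M=O(m)$ larger than all such distances which occur
below, and consider only times $M<t\le n-M$. By Lemma \ref{facts}(iii), changing the
target by $\tau\le\delta^2$ at the other $2M$ times changes the law of $X$ by
$O(M\tau)=o(1)$. These times can therefore be ignored in Lemma \ref{lemB}.

\subsection{Coefficients of lag at least two}

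Let $j\ge2$, $R=j-1$ and $\delta=cn^{-\alpha}$, and fix an integer $J\ge3/\alpha$. The
\emph{nuisance coordinates} are the entries of $T$ and the arrows of length at most
$R$. They range within $\delta$ of the base point. The target arrows, whose length is
$j\le2R$, range in $[0,\delta^2]$. Longer arrows are zero.

The \emph{excess} of an edge $v_sv_t$ is $x=(|s-t|-\nu)^+$, and its \emph{weight} is
$\max\{1,\lceil x/R\rceil\}$. A \emph{diagram} $G$ is a finite collection of edges,
possibly with repetitions. We also write $G$ for their product. Its weight $w(G)$ and
its excess are the sums over its edges.

Call a polynomial $P$, whose coefficients may depend on the current point,
\emph{representable} at $t$ if
\begin{equation}\label{repr}
P=\sum_{|\gamma|\le J}c_\gamma\frac{\partial^\gamma F}{F}+\tilde P,\qquad
|c_\gamma|\lesssim\delta^{|\gamma|},\qquad|\tilde P|_1\lesssim\delta^J,
\end{equation}
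uniformly over all points as above. Here the $\partial^\gamma$ are partial derivatives
in nuisance coordinates near $t$, taken at the current point. The $c_\gamma$ may depend
only on coordinates near $t$, and the remainder $\tilde P$ has bounded degree.

\begin{lemma}[Reduction of diagrams]\label{reduce}
If $G$ has at most $J$ edges, all near $t$, and $d\ge w(G)$ is an integer, then
$\delta^dG$ is representable at $t$.
\end{lemma}

\begin{proof}
For $d\ge J$ the whole term is a remainder. We use downward induction on $d$. For fixed
$d$ we use induction on the pair (weight, excess) in lexicographic order. The depth of
the induction is bounded, so all distances remain $O(m)$, and the number of terms
remains $\lesssim1$. The empty diagram is represented with $\gamma=0$.

We say that a long edge $v_sv_{u-\nu}$, $s>u$, starts at $s$ and ends at $u$. A diagram
is \emph{linked} if one of its long edges ends where another one starts. In that case
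we use the identity
\begin{equation}\label{swap}
(v_sv_{u-\nu})(v_uv_{u'-\nu})=(v_sv_u)(v_{u-\nu}v_{u'-\nu}),\qquad s>u>u' .
\end{equation}
It replaces the excesses $s-u$ and $u-u'$ by $(s-u-\nu)^+$ and $(u-u'-\nu)^+$. Since
$\nu\ge1$, the excess decreases, and the weight does not increase. So a linked diagram
equals an earlier one as a polynomial.

Now let $G$ be unlinked, of weight $w\ge1$. For each short edge $e$ of $G$ take the
direction $z_e$. For each long edge, of excess $x$, take the arrows of a path from its
start to its end which consists of $\lceil x/R\rceil$ nuisance arrows. These are $w$
directions in all. Let $H$ be the corresponding polynomial \eqref{bell} at the current
point, and $H^\circ$ its value at the base point.

\emph{The polynomial $H^\circ$.} By Lemma \ref{facts}(i), a block of size $i$
contributes a constant or edges of weight at most $i$. If $i\ge2$ and the block contains
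some $z_e$, the weight is at most $i-1$. Thus all diagrams in $H^\circ$ have weight at
most $w$. Up to negligible terms, in those of weight $w$ each $z_e$ forms its own block
and contributes $e$. Their excess is at most the total length of the arrows, which is
the excess of $G$. Equality requires that each of the other blocks is a path, which then
contributes $-\kappa$ times the long edge with the same start and end.

If the resulting diagram is linked, it equals an earlier diagram by \eqref{swap}. If it
is not, no path ends where another starts. The numbers of paths starting and ending at
each time are then determined by the number of outgoing minus the number of incoming
arrows. They are therefore the same as for $G$, and the product of the edges equals
$G$. Each such partition has coefficient $(-\kappa)^k$, where $k$ is the number of long
edges of $G$. There is at least one, namely the partition into the chosen paths. Hence,
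up to negligible terms,
\begin{equation}\label{Hbase}
H^\circ=n_G(-\kappa)^kG+\sum_{G'\text{ earlier than }G}c_{G'}G',\qquad
n_G\ge1,\quad|c_{G'}|\lesssim1 .
\end{equation}

\emph{The difference $H-H^\circ$.} Consider a derivative of $\ell$ in $i$ of the
directions. Its coefficients differ from their values at the base point by
$O(\delta)$. An edge of weight $w'>i$ can occur only in terms whose undifferentiated
arrows have total length greater than $(w'-i-1)R$. A nuisance arrow has length at most
$R$ and size at most $\delta$. A target arrow has length at most $2R$ and size at most
$\delta^2$. So the coefficient of this edge is $O(\delta^{w'-i})$. The terms with at
least $J$ undifferentiated arrows have total norm $O(\delta^J)$, and the others involve
only coordinates and edges near $t$. By \eqref{bell} we obtain, up to a remainder,
\begin{equation}\label{Hdiff}
H-H^\circ=\sum_{G'}\tilde c_{G'}G',\qquad
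|\tilde c_{G'}|\lesssim\delta^{\max\{1,\,w(G')-w\}},
\end{equation}
where the diagrams lie near $t$ and the coefficients depend only on coordinates near
$t$.

Solve \eqref{Hbase} and \eqref{Hdiff} for $G$ and multiply by $\delta^d$. The term
$\delta^dH$ has the form \eqref{repr} because $w\le d<J$. The diagrams from
\eqref{Hbase} are covered by the inner induction. Those from \eqref{Hdiff} carry a
power $\delta^{d'}$ with $d'>d$ and $d'\ge w(G')$, and are covered by the outer
induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemB} for $j\ge2$]
Let the vector $\eta$ of nuisance coordinates range over the grid on which each
coordinate exceeds its base value by one of $0,\delta/J,\dots,\delta$. Put
$\tau=\epsilon\delta^2$, where $\epsilon\le1$ is chosen below. Let $P_{t,\eta}$ be the
law of $X$ when the target arrows equal $\tau$ at the times $M+1,\dots,t$ and vanish at
all other times.

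\emph{Step 1: changing the target at one time.} Expand $F$ to order $J$ in the target
arrow at time $t$, and let $\partial_*$ denote the derivative in this arrow. The
counting which led to \eqref{Hdiff} applies with each $\partial_*$ counted twice. It
shows that $\delta^{2i}\partial_*^iF/F$ is, up to a remainder, a sum of diagrams $G$
near $t$, with coefficients $\lesssim\delta^{w(G)}$ which depend only on coordinates
near $t$. By Lemma \ref{reduce}, it is representable.

Next, polynomial interpolation on the grid expresses
$\delta^{|\gamma|}\partial^\gamma F$ as a linear combination, with bounded
coefficients, of values of $F$ at grid points. These points differ from $\eta$ only in
the coordinates which occur in $\gamma$. The formula is exact for polynomials of degree
$J$, so its error is $O(\delta^J)$ in total variation by Lemma \ref{facts}(iii). Since
$\delta^J=O(n^{-3})$, we obtain
\begin{equation}\label{step}
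\Big\|P_{t,\eta}-P_{t-1,\eta}-\epsilon\sum_{\eta'}k_t(\eta,\eta')P_{t-1,\eta'}\Big\|
\le n^{-2}.
\end{equation}
Here $|k_t|\lesssim1$ uniformly in $\epsilon\le1$, and $k_t$ depends only on
coordinates with times in $[t-M,t+M]$. It vanishes unless $\eta$ and $\eta'$ differ in
at most $J$ coordinates, all with times in this interval. Consequently
$\sum_\eta|k_t(\eta,\eta')|\le S$ for some $1\le S\lesssim1$ which does not depend on
$t$, $\eta'$ or $\epsilon$. We choose $\epsilon=1/(20MS)$. Then
$\tau\gtrsim n^{-2\alpha}$.

\emph{Step 2: a positive prior.} Let $\mu_{n-M}$ be the uniform distribution on the
grid. For $t=n-M,\dots,M+1$ define
\[
\mu_{t-1}(\eta')=\mu_t(\eta')+\epsilon\sum_\eta\mu_t(\eta)k_t(\eta,\eta') .
\]
By induction, $\mu_t(\eta)$ depends only on the coordinates with times greater than
$t-M$. We claim that
\begin{equation}\label{pos}
0<\mu_t(\eta)\le2\mu_t(\eta')\quad
\text{whenever $\eta,\eta'$ agree at all times greater than $t+M$.}
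\end{equation}
This is clear for $t=n-M$. Suppose that it holds for all $s>t$. Then
$|\mu_{s-1}/\mu_s-1|\le2\epsilon S=1/(10M)$ for these $s$, and in particular $\mu_t>0$.
For $\eta,\eta'$ as in \eqref{pos} and $s=\min\{t+2M,n-M\}$ we have
$\mu_s(\eta)=\mu_s(\eta')$. Hence
\[
\frac{\mu_t(\eta)}{\mu_t(\eta')}\le\Big(\frac{1+1/(10M)}{1-1/(10M)}\Big)^{2M}\le2,
\]
which proves \eqref{pos}.

\emph{Step 3: the mixtures.} By \eqref{step} and positivity, the measures
$\sum_\eta\mu_t(\eta)P_{t,\eta}$ and $\sum_\eta\mu_{t-1}(\eta)P_{t-1,\eta}$ differ in
norm by at most $n^{-2}$ times the mass of $\mu_t$. Thus all masses are $1+O(n^{-1})$,
and the mixtures for $t=n-M$ and $t=M$ differ by $O(n^{-1})$. The required priors are
given by $\mu_{n-M}$ with $f\equiv-\tau$ and by the normalized $\mu_M$ with $f\equiv0$.
\end{proof}

\subsection{Coefficients of lag one}

Now $j=1$. By Definition \ref{def}, we have $p,q\ge2$ in Case A, and $p\ge1$, $q\ge2$ in
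Case B. As nuisance coordinates we use the entries of $T$ and the arrows of length two.
Let $\partial_{*,t}$ be the derivative in the target arrow $W_{t,t-1}$.

\begin{lemma}[A second order identity]\label{second}
At the base point, $(\partial_{*,t}F-\mathcal L_tF)/F$ has negligible coefficients,
where $\mathcal L_t$ is a linear combination of first and second derivatives in
nuisance coordinates near $t$, with coefficients $\lesssim1$ in absolute value.
\end{lemma}

\begin{proof}
We work at the base point and omit negligible terms. Let $\sM$ be the set of polynomials
$c+\mathcal LF/F$, with $\mathcal L$ as in the statement and $c$ a constant. By Lemma
\ref{facts}(ii), $\sM$ contains the short edges near $t$. Second derivatives of $\ell$
in $T$ involve only short edges, so by \eqref{bell} it also contains the products of
two short edges near $t$. By Lemma \ref{facts}(i), $\partial_{*,t}\ell$ equals
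$-\kappa v_tv_{t-\nu-1}$ plus short edges. It therefore suffices to show that
$v_tv_{t-\nu-1}\in\sM$. The constant $c$ for $\partial_{*,t}\ell$ is then negligible,
because derivatives of probability measures have mass zero.

Let $\partial_0$ be the derivative in $W_{t,t-2}$. For a short edge $e$ near $t$,
\eqref{bell} gives
\begin{equation}\label{inM}
\partial_0\ell\in\sM,\qquad\partial_{z_e}\partial_0\ell+e\,\partial_0\ell\in\sM .
\end{equation}

\emph{Case A.} For $W=0$ and any $T$ we have
$\partial_0\ell=v_t\,\partial\ell/\partial v_{t-2}$. Take $e=v_{t-2}v_{t-\nu-1}$. Then
$\partial_{z_e}\partial_0\ell=v_tv_{t-\nu-1}$. The polynomial $e\,\partial_0\ell$ is a
combination of the monomials $e\,v_tv_s$ with $|s-t+2|\le\nu$. If $s\ge t-\nu$, then
$v_tv_s$ is short. Otherwise the monomial equals $(v_tv_{t-2})(v_sv_{t-\nu-1})$, and
both factors are short because $\nu\ge2$. So $e\,\partial_0\ell\in\sM$, and the claim
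follows from \eqref{inM}.

\emph{Case B.} Put $y=Av$ and $\sigma_s=D_{ss}$. For $W=0$ we have
$\partial_0\ell=-\sigma_t^{-2}y_ty_{t-2}$. Take $e=v_{t-1}v_{t-2}$. Then
$e\,\partial_0\ell$ is a multiple of $(y_tv_{t-1})(y_{t-2}v_{t-2})$. Both factors consist
of short edges, so this product lies in $\sM$.

Adding a multiple of $e$ to the log density does not change the conditional law of
$X_t$ given the past. Thus $\partial_{z_e}$ annihilates $\sigma_t$ and $y_t$. The log
density of $(X_1,\dots,X_{t-2})$ has the derivative
$-v_{t-2}\sum_{i=1}^pa_iv_{t-1-i}+\mathrm{const}$ in the direction $z_e$, which is the
conditional expectation of $e+\mathrm{const}$. Its derivative in $v_{t-2}$ is
$-\sigma_{t-2}^{-2}y_{t-2}$. Interchanging the two derivatives gives
\[
\partial_{z_e}(\sigma_{t-2}^{-2}y_{t-2})=h,\qquad h=a_1v_{t-2}+\sum_{i=1}^pa_iv_{t-1-i}.
\]
Hence $\partial_{z_e}\partial_0\ell$ equals $-y_th$ plus a multiple of
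$\partial_0\ell$, and \eqref{inM} yields $y_th\in\sM$. The only long edge in $y_th$ is
$v_tv_{t-p-1}$. Its coefficient is $a_p$ if $p\ge2$ and $2a_1$ if $p=1$, and so is not
zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemB} for $j=1$]
Summing over $M<t\le n-M$, write
$\sum_t\mathcal L_t=\sum_{i,k}C_{ik}\partial_i\partial_k+\sum_id_i\partial_i$ with a
symmetric matrix $C$. By locality, $\lambda=1+2\|C\|\lesssim1$ and
$\max_i|d_i|\lesssim1$. Put $\delta=n^{-\alpha}(\log n)^{-c_1}$ and
$\tau=\delta^2(\log n)^{-c_2}$. For $x\in[0,1]$, let the target arrows at these times
equal $x\tau$, and draw
\[
\eta\sim N\big(-x\tau d,\ \tau(\lambda I-2xC)\big).
\]
Let the $i$-th nuisance coordinate deviate from its base value by
$\delta\chi(\eta_i/\delta)$. Here $\chi$ is smooth with compact support, bounded by one,
and equal to the identity on $[-\frac12,\frac12]$. For large $c_2$, the event
$\mathcal E=\{\max_i|\eta_i|<\delta/2\}$ fails with negligible probability.

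Let $\bar F_x$ be the expectation of $F$ under this prior. We differentiate the Gaussian
expectation in $x$ and integrate by parts. The resulting integrand is bounded in norm by
a power of $n$. Up to a negligible term, we therefore get
\[
\frac{\mathrm d}{\mathrm dx}\bar F_x=\tau\,\IE\big[\mathbf 1_{\mathcal E}\,PF\big],\qquad
P=\sum_tP_t,\qquad P_t=\frac{\partial_{*,t}F-\mathcal L_tF}{F}.
\]
Each $P_t$ has degree at most four. It is negligible at the base point by Lemma
\ref{second}, so $|P_t|_1\lesssim\delta$ at the current point. By Lemma \ref{facts}(i),
it involves only variables $v_s$ near $t$, up to negligible terms. Hence
$|\partial P/\partial v_s|_1\lesssim\delta$ for all $s$. The measure given by $PF$ has
mass zero, and Lemma \ref{facts}(iii) yields $\|PF\|\lesssim\sqrt n\,\delta$. We conclude
that
\[
\|\bar F_1-\bar F_0\|\lesssim\sqrt n\,\delta^3=n^{1/2-3\alpha}(\log n)^{-3c_1},
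\]
where the implicit power of $\log n$ does not depend on $c_1$. For $\alpha\ge1/6$ and
large $c_1$, this tends to zero.
\end{proof}

\end{document}
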